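# COERCIVITY CONDITIONS AND ZEROS OF MAXIMAL MONOTONE OPERATORS: A PROOF BY SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khatibzadeh, Rezaei and Ranjbar [J. Nonlinear Var. Anal. 5 (2021), 519-530] characterized, by coercivity conditions, when a maximal monotone operator on a reflexive, strictly convex and smooth Banach space has a zero, and when its nonempty zero set is bounded. We give a short proof that quotes only the Hahn–Banach theorem. It uses no surjectivity or sum theorem, no resolvent and no approximating sequence. The space must still be reflexive, but strict convexity is not needed, and smoothness serves only to state the conditions that involve the duality mapping. The corresponding results for maximal monotone bifunctions follow at once.

**Keywords.** Coercivity conditions; Hahn–Banach theorem; Monotone equilibrium problems; Zeros of maximal monotone operators.

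## 1. Introduction

Throughout the paper, $X$ is a real reflexive Banach space, and $\langle x,x^*\rangle$ is the pairing of $x\in X$ with $x^*\in X^*$. An operator $A:X\to2^{X^*}$, with domain $D(A)$ and graph $G(A)$, is *monotone* if
$$\langle a-b,a^*-b^*\rangle\ge0,\qquad\forall (a,a^*),(b,b^*)\in G(A).$$
It is *maximal monotone* if, in addition, $G(A)$ contains every pair $(v,v^*)$ such that $\langle a-v,a^*-v^*\rangle\ge0$ for all $(a,a^*)\in G(A)$. In this case $D(A)\neq\emptyset$, and $x\mapsto A(x)-e^*$ is maximal monotone for each $e^*\in X^*$.

When $X$ is smooth, $Jy$ denotes the unique functional with $\langle y,Jy\rangle=\|y\|^2=\|Jy\|^2$, and
$$\phi(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2.$$

We use the Hahn–Banach theorem in the following form [1, Theorem 3.4]. If $P$ and $Q$ are disjoint nonempty convex subsets of a real normed space and $Q$ is open, then there are a continuous linear functional $L$ and $c\in\mathbb R$ such that $L<c$ on $Q$ and $L\ge c$ on $P$. We also use two of its standard consequences. A point outside a nonempty closed convex set can be strictly separated from it, and each $w\ne0$ admits a functional $e^*$ of norm one with $\langle w,e^*\rangle=\|w\|$.

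Our subject is the solution set $A^{-1}(0)$ of the problem
$$0\in A(x),\tag{1.1}$$
where $A$ is maximal monotone. In Hilbert spaces, Zhang, He and Jiang [2] characterized its non-emptiness by a coercivity condition, and also its boundedness when $D(A)$ is convex. Khatibzadeh, Rezaei and Ranjbar [3, Theorems 3.1, 3.2, 4.1 and 4.2] extended these results to reflexive, strictly convex and smooth spaces. The last of these four theorems does not require a convex domain.

The proofs in [3] start from the existence of resolvents, that is, from the surjectivity theorem for $J+\lambda A$ (see [4]). A zero is obtained by bounding a sequence of resolvents and then taking a weak cluster point or quoting a theorem of Kartsatos [5]. Theorem 4.2 of [3] also uses the firm quasi-nonexpansiveness of the resolvent with respect to $\phi$ and the strict monotonicity of $J$. The shortest earlier complete route that we know is to prove surjectivity by the Fitzpatrick function and Fenchel duality, following Simons and Zălinescu [6], and then to carry out these arguments.

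Here, separating two explicit convex sets produces the zero itself, so there is no regularized problem to solve and no limit to take. The same lemma, applied to a ball or to a slice of a ball, settles boundedness. The conditions stated with the norm and those stated with $\phi$ are handled together.

Several ingredients have earlier sources.

1. The statement of Lemma 3.1 belongs to the classical existence theory for variational inequalities [4]. Our proof of it is a geometric variant of the convex-analytic method of [6], developed further by Borwein [7] and Martínez-Legaz [8]. The convex hull that it uses underlies the convex representations of monotone operators (see, e.g., [9]).
2. Passing from a solution on a large bounded set to a global solution, as in Theorem 3.1, is a standard device (see [10, 11] and [12, Theorem 5]).
3. Lemma 4.1 is closely related to the local maximality property (FPV), which in reflexive spaces follows from the sum theorem (see [13, Theorem 44.1]). An intermediate point on a segment is also used in the proof of [3, Theorem 5.2]. We have not seen elsewhere the slice argument that proves Lemma 4.1 directly.

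Section 2 recalls the coercivity conditions. Section 3 treats the existence of zeros, and Section 4 their boundedness. Section 5 draws the consequences for equilibrium problems.

## 2. Coercivity Conditions

In Sections 2–4, $A:X\to2^{X^*}$ is maximal monotone. The variants of the conditions in [3] differ only in the function that measures the size of a point, so we state them together.

**Definition 2.1.** For $f:X\to\mathbb R$, consider the following conditions.

$(A_f)$ For some $\rho>0$, each $x\in D(A)$ with $f(x)>\rho$ admits $y\in D(A)$ such that $f(y)<f(x)$ and $\langle x-y,x^*\rangle\ge0$ for all $x^*\in A(x)$.

$(B_f)$ For some $\rho>0$, each $x\in D(A)$ with $f(x)>\rho$ admits $(y,y^*)\in G(A)$ such that $f(y)<f(x)$ and $\langle x-y,y^*\rangle>0$.

**Definition 2.2.** Condition (A), respectively (B), holds in *norm form* if $(A_f)$, respectively $(B_f)$, holds with $f=\|\cdot-z\|$ for some $z\in X$.

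Suppose that $X$ is smooth. Condition (A) holds in *$\phi$-form* if $(A_f)$ holds with $f=\phi(\cdot,z)$ for some $z\in X$. Condition (B) holds in *$\phi$-form* if $(B_f)$ holds with $f=\phi(z,\cdot)$ for some $z\in X$.

The norm forms are those of [3, Definition 2.2], and the $\phi$-forms are those of [3, Definition 2.3].

**Remark 2.1.** The functions $\|\cdot-z\|$, $\phi(\cdot,z)$ and $\phi(z,\cdot)$ have bounded sublevel sets, and the first two are convex and continuous. Since $\phi(x,0)=\phi(0,x)=\|x\|^2$, the norm forms and the $\phi$-forms agree when $z=0$.

## 3. Condition (A) and Problem (1.1)

**Lemma 3.1.** *Let $U\subset X$ be a bounded open convex set that meets $D(A)$. Then there is $(v,v^*)\in G(A)$ such that $v\in\overline U$ and*
$$\langle u-v,v^*\rangle\ge0,\qquad\forall u\in\overline U.\tag{3.1}$$
*If $v^*\ne0$, the inequality is strict for every $u\in U$.*

*Proof.* Put $m(u^*):=\inf_{u\in U}\langle u,u^*\rangle$. This function is concave and positively homogeneous, and it is finite and Lipschitz because $U$ is bounded. In $X\times X^*\times\mathbb R$, consider the nonempty convex sets
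$$P:=\operatorname{conv}\{(a,a^*,\langle a,a^*\rangle):(a,a^*)\in G(A)\},\qquad Q:=\{(u,u^*,t):u\in U,\ t<m(u^*)\}.$$
The set $Q$ is open, and its points satisfy $t<\langle u,u^*\rangle$. By monotonicity, a convex combination $(u,u^*,t)=\sum_i\lambda_i(a_i,a_i^*,\langle a_i,a_i^*\rangle)$ in $P$ satisfies
$$t-\langle u,u^*\rangle=\frac12\sum_{i,j}\lambda_i\lambda_j\langle a_i-a_j,a_i^*-a_j^*\rangle\ge0.$$
Hence $P\cap Q=\emptyset$, and there are a continuous linear functional $L$ and $c\in\mathbb R$ with $L<c$ on $Q$ and $L\ge c$ on $P$.

Take $(a,a^*)\in G(A)$ with $a\in U$. Lowering the last coordinate of $(a,a^*,\langle a,a^*\rangle)\in P$ far enough gives a point of $Q$, so the coefficient of $t$ in $L$ is positive. We rescale $L$ and $c$ to make it $1$. Since $X$ is reflexive,
$$L(u,u^*,t)=t-\langle u,v^*\rangle-\langle v,u^*\rangle$$
for some $(v,v^*)\in X\times X^*$. The inequality on $Q$ gives
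$$m(u^*)-\langle v,u^*\rangle\le c+\langle u,v^*\rangle,\qquad\forall u\in U,\ u^*\in X^*.\tag{3.2}$$
Taking $u^*=0$ yields $c\ge-m(v^*)$. Moreover, the left side of (3.2) is positively homogeneous in $u^*$ and bounded above, so $m(u^*)\le\langle v,u^*\rangle$ for all $u^*$. Thus $v$ cannot be strictly separated from $\overline U$, and $v\in\overline U$.

The inequality on $P$ now gives, for every $(a,a^*)\in G(A)$,
$$\langle a-v,a^*-v^*\rangle\ \ge\ c+\langle v,v^*\rangle\ \ge\ \langle v,v^*\rangle-m(v^*)\ \ge\ 0.\tag{3.3}$$
By maximality, $(v,v^*)\in G(A)$. Putting $(a,a^*)=(v,v^*)$ in (3.3), we obtain $\langle v,v^*\rangle=m(v^*)$, which proves (3.1). The last assertion holds because a nonzero linear functional has no minimum on an open set. $\square$

The next theorem contains Theorems 3.1 and 4.1 of [3].

**Theorem 3.1.** *Let $X$ be reflexive, let $A:X\to2^{X^*}$ be maximal monotone, and let $f:X\to\mathbb R$ be convex and continuous with bounded sublevel sets. Then $(A_f)$ holds if and only if (1.1) has a solution. In particular, solvability is equivalent to the norm form of (A) and, when $X$ is smooth, to its $\phi$-form.*

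*Proof.* *Only if part:* Choose $r>\rho$ so large that $U:=\{u:f(u)<r\}$ meets $D(A)$, and take $(v,v^*)$ from Lemma 3.1. If $v\in U$, put $y=v$. Otherwise $f(v)=r>\rho$, and we let $y$ be the point that $(A_f)$ provides for $x=v$. In both cases $y\in U$ and $\langle y-v,v^*\rangle\le0$. The last assertion of the lemma forces $v^*=0$, so $0\in A(v)$.

*If part:* If $0\in A(p)$, monotonicity gives $(A_f)$ with $y=p$ and any $\rho>\max\{0,f(p)\}$.

The statements about the two forms follow from Remark 2.1. $\square$

**Remark 3.1.** The "only if" part does not use the requirement $y\in D(A)$.

## 4. Condition (B) and Problem (1.1)

We first show that a nonempty bounded zero set yields the inequality in (B) at every distant point, whether or not that point lies in $D(A)$.

**Lemma 4.1.** *Suppose that $A^{-1}(0)$ is nonempty and contained in $\{u:\|u\|<\rho\}$. Then each $x\in X$ with $\|x\|>\rho$ admits $(y,y^*)\in G(A)$ such that $\|y\|<\|x\|$ and $\langle x-y,y^*\rangle>0$.*

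*Proof.* Fix $p\in A^{-1}(0)$. Choose a point $w$ on the open segment from $p$ to $x$, and a number $r$, such that $\rho<\|w\|<r<\|x\|$. It suffices to find $(y,y^*)\in G(A)$ with
$$\|y\|\le r\quad\text{and}\quad\langle w-y,y^*\rangle>0.\tag{4.1}$$
Indeed, the affine function $u\mapsto\langle u-y,y^*\rangle$ is nonpositive at $p$ by monotonicity. If it is positive at $w$, it is therefore positive at $x$.

Take $e^*$ of norm one with $\langle w,e^*\rangle=\|w\|$, and consider the slice
$$S:=\{u\in X:\|u\|<r,\ \langle u,e^*\rangle>\rho\}.$$
It contains $w$, and its closure contains no zero of $A$.

If $S$ meets $D(A)$, apply Lemma 3.1 with $U=S$. The resulting pair $(y,y^*)$ has $y\in\overline S$, hence $y^*\ne0$, and (4.1) follows.

If $S$ misses $D(A)$, apply Lemma 3.1 to $A-e^*$ and the ball $\{u:\|u\|<\|w\|\}$, which contains $p$. We get $(y,y^*)\in G(A)$ with $\|y\|\le\|w\|<r$ and $\langle w-y,y^*-e^*\rangle\ge0$. Since $y\notin S$, we have $\langle y,e^*\rangle\le\rho$, and so
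$$\langle w-y,y^*\rangle\ge\langle w-y,e^*\rangle\ge\|w\|-\rho>0.$$
Again (4.1) holds. $\square$

Part (1) of the next theorem contains [3, Theorem 3.2], without the convexity of $D(A)$ assumed there. Part (2) contains [3, Theorem 4.2].

**Theorem 4.1.** *Let $X$ be reflexive, and let $A:X\to2^{X^*}$ be maximal monotone.*

*(1) The norm form of (B) holds if and only if $A^{-1}(0)$ is nonempty and bounded.*

*(2) If $X$ is smooth and $A^{-1}(0)\ne\emptyset$, then the $\phi$-form of (B) holds if and only if $A^{-1}(0)$ is bounded.*

*Proof.* *Only if part:* A zero $x$ satisfies $\langle x-y,y^*\rangle\le0$ for all $(y,y^*)\in G(A)$. Hence $(B_f)$ forces $f(x)\le\rho$, and $A^{-1}(0)$ is bounded by Remark 2.1. Monotonicity also shows that $(B_f)$ implies $(A_f)$, so in (1) a zero exists by Theorem 3.1.

*If part:* Lemma 4.1 and Remark 2.1 give both forms of (B), with $z=0$. $\square$

## 5. Consequences for Equilibrium Problems

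Let $C\subset X$ be nonempty, closed and convex. Let $F:C\times C\to\mathbb R$ be *monotone*, that is, $F(x,y)+F(y,x)\le0$ for all $x,y\in C$. Write
$$EP(F;C):=\{x\in C:F(x,y)\ge0,\ \forall y\in C\}.$$
Following [14], we call $F$ *maximal monotone* if the operator
$$A^F(x):=\{x^*\in X^*:F(x,y)\ge\langle y-x,x^*\rangle,\ \forall y\in C\},\qquad x\in C,$$
with empty values outside $C$, is maximal monotone. By definition, $EP(F;C)=(A^F)^{-1}(0)$.

**Definition 5.1.** Condition $(A'_f)$ holds if, for some $\rho>0$, each $x\in C$ with $f(x)>\rho$ admits $y\in C$ such that $f(y)<f(x)$ and $F(x,y)\le0$. Condition $(B'_f)$ is the same with $F(y,x)>0$ in place of $F(x,y)\le0$.

With $f$ chosen as in Definition 2.2, we obtain the norm forms and $\phi$-forms of $(A')$ and $(B')$. These are the four conditions of [3, Definition 5.2]. The next result contains [3, Theorem 5.1] and needs none of its continuity or convexity assumptions on $F$.

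**Theorem 5.1.** *Let $X$ be reflexive, let $F$ be maximal monotone, and let $f$ be as in Theorem 3.1. Then $(A'_f)$ holds if and only if $EP(F;C)\ne\emptyset$.*

*Proof.* *Only if part:* The inequality $F(x,y)\le0$ implies $\langle x-y,x^*\rangle\ge0$ for all $x^*\in A^F(x)$. By Theorem 3.1 and Remark 3.1, $A^F$ has a zero.

*If part:* If $p\in EP(F;C)$, then $F(x,p)\le0$ for all $x\in C$. Take $y=p$ and $\rho>\max\{0,f(p)\}$. $\square$

**Theorem 5.2.** *Let $X$ be reflexive, and let $F$ be monotone with $EP(F;C)\ne\emptyset$. Assume one of the following:*

*(i) $F$ vanishes on the diagonal, is upper semicontinuous along segments in its first variable, and is convex in its second variable;*

*(ii) $F$ is maximal monotone.*

*Then the boundedness of $EP(F;C)$ is equivalent to the norm form of $(B')$ and, when $X$ is smooth, to its $\phi$-form.*

*Proof.* Every $x\in EP(F;C)$ satisfies $F(y,x)\le0$ for all $y\in C$. Hence $(B'_f)$ confines $EP(F;C)$ to a sublevel set of $f$, which is bounded by Remark 2.1.

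Conversely, let $EP(F;C)\subset\{u:\|u\|<\rho\}$, and let $x\in C$ satisfy $\|x\|>\rho$. We find $y\in C$ with $\|y\|<\|x\|$ and $F(y,x)>0$, which gives both forms with $z=0$.

Under (ii), apply Lemma 4.1 to $A^F$ and use $F(y,x)\ge\langle x-y,y^*\rangle$.

Under (i), we use the usual segment argument of Minty type (cf. [3, 15]). Fix $p\in EP(F;C)$, and choose $w$ between $p$ and $x$ with $\rho<\|w\|<\|x\|$. Since $w\notin EP(F;C)$, there is $u\in C$ with $F(w,u)<0$. For small $\tau\in(0,1)$, the point $y=(1-\tau)w+\tau u$ satisfies $\|y\|<\|x\|$ and $F(y,u)<0$. From
$$0=F(y,y)\le(1-\tau)F(y,w)+\tau F(y,u)$$
we get $F(y,w)>0$. Since $F(y,p)\le0$ and $F(y,\cdot)$ is convex, $F(y,x)>0$. $\square$

**Remark 5.1.** Theorem 5.2 corresponds to [3, Theorem 5.2]. The assumption $F(x,x)=0$ in (i) is not listed in that statement, but it is used in its proof. It cannot simply be omitted: for $F(x,y)=-|x|$ on $C=\mathbb R$, the solution set is $\{0\}$, while $F$ is never positive.

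## REFERENCES

[1] W. Rudin, Functional Analysis, 2nd ed., McGraw-Hill, New York, 1991.

[2] Y. Zhang, Y. He, Y. Jiang, Existence and boundedness of solutions to maximal monotone inclusion problem, Optim. Lett. 11 (2017), 1565-1570.

[3] H. Khatibzadeh, M. Rezaei, S. Ranjbar, Coercivity conditions, zeros of maximal monotone operators, and monotone equilibrium problems, J. Nonlinear Var. Anal. 5 (2021), 519-530.

[4] R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970), 75-88.

[5] A. G. Kartsatos, On the connection between the existence of zeros and the asymptotic behavior of resolvents of maximal monotone operators in reflexive Banach spaces, Trans. Amer. Math. Soc. 350 (1998), 3967-3987.

[6] S. Simons, C. Zălinescu, A new proof for Rockafellar's characterization of maximal monotone operators, Proc. Amer. Math. Soc. 132 (2004), 2969-2972.

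[7] J. M. Borwein, Maximal monotonicity via convex analysis, J. Convex Anal. 13 (2006), 561-586.

[8] J. E. Martínez-Legaz, Some generalizations of Rockafellar's surjectivity theorem, Pac. J. Optim. 4 (2008), 527-535.

[9] J.-P. Penot, A representation of maximal monotone operators by closed convex functions and its impact on calculus rules, C. R. Acad. Sci. Paris, Ser. I 338 (2004), 853-858.

[10] D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, New York, 1980.

[11] A. Daniilidis, N. Hadjisavvas, Coercivity conditions and variational inequalities, Math. Program. 86 (1999), 433-438.

[12] N. Q. Nguyen, Generalized variational inequalities for maximal monotone operators, arXiv:1708.01074, 2017.

[13] S. Simons, From Hahn–Banach to Monotonicity, 2nd ed., Lecture Notes in Math. vol. 1693, Springer, 2008.

[14] N. Hadjisavvas, H. Khatibzadeh, Maximal monotonicity of bifunctions, Optimization 59 (2010), 147-160.

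[15] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123-145.
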